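# Relaxing Relative Success by One World Can Cost Exponentially Many Preorders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sauerwald showed that extended credibility-limited revision for epistemic spaces is described by one total preorder per epistemic state. We determine how far his postulates can be weakened before this fails. Fix a signature with $n$ atoms and $N=2^n$ worlds. Keep all postulates except relative success, and allow a rejected input to eliminate at most one model of the prior beliefs. If the outcomes of several preorders are combined by union, then a state with $k$ models, $2\le k\le (N-1)/3$, needs exactly $k$ preorders in the worst case. If intersections are allowed too, the worst case over all states is $\Theta(N/n)$. For each subset of Sauerwald's postulates, we show whether the worst case under union is $1$, $2$, $\Theta(N)$ or infinite. Finally, for $d\ge2$, no finite set of universal postulates characterizes, over all finite signatures, the relaxed operators that need at most $d$ preorders.

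## 1 Introduction

A recurring theme of belief change theory is that rationality postulates correspond to a plausibility order on worlds. AGM revision [2] selects the minimal models of the input under a total preorder [13]. Credibility-limited revision [12] also lets the agent refuse an input. Its defining postulate is *relative success*: an input is either accepted or leaves the beliefs unchanged.

Booth et al. [5] gave credibility-limited revision a preorder semantics for epistemic states in the sense of Darwiche and Pearl [7]. Sauerwald [16] extended it to epistemic spaces [17] with inconsistent beliefs and inputs, using seven postulates (ECL1)–(ECL7). He suggests this treatment as a model for further kinds of non-prioritized change. Other generalizations also get by with very few orders. Garapa, Fermé and Reis [10] use two consequences of relative success, called weak relative success and N-recovery, and obtain a single chain of spheres. Booth and Varzinczak [6] allow credible sentences to have non-credible consequences, and use two ranking functions.

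We ask how far such results can go, measured by the number of total preorders needed at one state. The preorders are treated generously: a minimal world may contribute an arbitrary set of worlds to the outcome. The *width* of a state is the number of preorders needed when their outcomes are combined by union. For the *mixed width*, intersections are allowed too. Over $n$ atoms and $N=2^n$ worlds, our main results are these:

- **[Exact Lower Bound]** Keep (ECL2)–(ECL7), and let a rejected input eliminate at most one prior model. A state with $k$ models, $2\le k\le (N-1)/3$, then has worst-case width exactly $k$. This holds in every epistemic space that has an extended credibility-limited revision operator (Theorem 12).
- **[Intersections]** For the same operators, the largest mixed width is $\Theta(N/n)$ (Theorem 14). For comparison, syntax independence alone bounds the mixed width by $N$.
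- **[Classification]** For $n\ge3$ and every set of postulates drawn from (ECL1)–(ECL7), weak relative success and N-recovery, we determine whether the largest width is $1$, $2$, $\Theta(N)$ or infinite (Theorem 16).
- **[No Intermediate Characterization]** Finitely many universal postulates that admit all relaxed operators of width at most two also admit operators of mixed width $2^{\Omega(n)}$ (Corollary 19). Width one does have a finite characterization.

Sections 2 and 3 provide the background. Section 4 defines the two widths and gives upper bounds. Section 5 introduces the relaxed operators and proves the first two results, and Section 6 proves the other two. One combinatorial lemma is proved in the appendix. Throughout, signatures are finite, and a representation has to describe only the beliefs after one change by a consistent input.

## 2 Background

Let $\mathcal L$ be the propositional language over $n\ge1$ atoms and $\Omega$ its set of $N=2^n$ interpretations, or worlds. We write $[\![\alpha]\!]$ for the set of models of $\alpha$, and $X+\alpha$ for the deductive closure of $X\cup\{\alpha\}$. For each $M\subseteq\Omega$ we fix a formula $\varphi_M$ with $[\![\varphi_M]\!]=M$. A total preorder $\preceq$ has strict part $\prec$, and $\min(A,\preceq)$ is the set of least elements of $A$.

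Let $\rhd$ be an asymmetric relation. A set is *acyclic* if it contains no directed $\rhd$-cycle. Equivalently, it can be ordered linearly so that $x$ precedes $y$ whenever $x\rhd y$. We use two classical facts, usually stated for tournaments. The first carries over because every asymmetric relation extends to a tournament.

**Lemma 1 (Stearns [18]; Erdős and Moser [8]).** *Let $m\ge1$.*

*(a) Every asymmetric relation on $m$ elements has an acyclic set with more than $\log_2 m$ elements.*

*(b) Some asymmetric relation on $m$ elements has no acyclic set with more than $2\log_2m+1$ elements.*

## 3 Background on Credibility-Limited Revision for Epistemic Spaces

**Definition 2 ([16,17]).** An *epistemic space* $\mathbb E=\langle\mathcal E,\mathrm{Bel}\rangle$ consists of a non-empty set $\mathcal E$ of states and a map that gives each state a deductively closed, possibly inconsistent, set of formulas. An *operator* for $\mathbb E$ is a function $\circ:\mathcal E\times\mathcal L\to\mathcal E$.

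We write $[\![\Psi]\!]$ for the set of models of $\mathrm{Bel}(\Psi)$.

**Extended Credibility-Limited Revision.** An *ECL operator* is one that satisfies the following postulates [16]:

- (ECL1) $\alpha\in\mathrm{Bel}(\Psi\circ\alpha)$ or $\mathrm{Bel}(\Psi\circ\alpha)=\mathrm{Bel}(\Psi)$.
- (ECL2) If $\mathrm{Bel}(\Psi)+\alpha$ is consistent, then it equals $\mathrm{Bel}(\Psi\circ\alpha)$.
- (ECL3) If $\mathrm{Bel}(\Psi)$ and $\alpha$ are each consistent, then so is $\mathrm{Bel}(\Psi\circ\alpha)$.
- (ECL4) If $\alpha\models\beta$ and $\mathrm{Bel}(\Psi\circ\alpha)$ is consistent, then so is $\mathrm{Bel}(\Psi\circ\beta)$.
- (ECL5) If $\alpha\equiv\beta$, then $\mathrm{Bel}(\Psi\circ\alpha)=\mathrm{Bel}(\Psi\circ\beta)$.
- (ECL6) If $\alpha\models\beta$ and $\alpha\in\mathrm{Bel}(\Psi\circ\alpha)$, then $\beta\in\mathrm{Bel}(\Psi\circ\beta)$.
- (ECL7) $\mathrm{Bel}(\Psi\circ(\alpha\lor\beta))$ is $\mathrm{Bel}(\Psi\circ\alpha)$, $\mathrm{Bel}(\Psi\circ\beta)$, or their intersection.

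Here (ECL1) is relative success, (ECL5) is syntax independence, and (ECL7) is trichotomy. Weak relative success and N-recovery [9,10] are two consequences of (ECL1):

- (WRS) $\alpha\in\mathrm{Bel}(\Psi\circ\alpha)$ or $\mathrm{Bel}(\Psi\circ\alpha)\subseteq\mathrm{Bel}(\Psi)$.
- (NR) $\mathrm{Bel}(\Psi)\subseteq\mathrm{Bel}(\Psi\circ\alpha)+\neg\alpha$.

**Response Maps.** Each of these postulates concerns one state at a time. Under (ECL5), the *response map* at $\Psi$ is the function $f:2^\Omega\to2^\Omega$ with $f([\![\alpha]\!])=[\![\Psi\circ\alpha]\!]$. With $K=[\![\Psi]\!]$, the other postulates translate as follows.

| Postulate | Condition for all $A,B\subseteq\Omega$ |
|---|---|
| (ECL1) | $f(A)\subseteq A$ or $f(A)=K$ |
| (ECL2) | if $A\cap K\ne\emptyset$, then $f(A)=A\cap K$ |
| (ECL3) | if $K\neq\emptyset$ and $A\ne\emptyset$, then $f(A)\ne\emptyset$ |
| (ECL4) | if $A\subseteq B$ and $f(A)\ne\emptyset$, then $f(B)\ne\emptyset$ |
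| (ECL6) | if $f(A)\subseteq A\subseteq B$, then $f(B)\subseteq B$ |
| (ECL7) | $f(A\cup B)\in\{f(A),\ f(B),\ f(A)\cup f(B)\}$ |
| (WRS) | $f(A)\subseteq A$ or $K\subseteq f(A)$ |
| (NR) | $f(A)\subseteq A\cup K$ |

We abbreviate $f(\{x\})$ by $f(x)$, $f(\{x,y\})$ by $f(xy)$, and so on. The listed worlds need not be distinct.

**Theorem 3 (Sauerwald [16]).** *An operator is an ECL operator if and only if each state $\Psi$, with $K=[\![\Psi]\!]$, can be assigned a set $C$ with $K\subseteq C\subseteq\Omega$, a total preorder $\preceq$ on $C$ and a flag $b\in\{\top,\bot\}$ such that $\min(C,\preceq)=K$ if $K\ne\emptyset$, $C=\Omega$ if $b=\bot$, and*

$$[\![\Psi\circ\alpha]\!]=\begin{cases}\min([\![\alpha]\!]\cap C,\preceq)&\text{if }[\![\alpha]\!]\cap C\neq\emptyset,\\ \emptyset&\text{if }[\![\alpha]\!]=\emptyset\text{ and }b=\bot,\\ K&\text{otherwise.}\end{cases}$$

Let $\mathbb E_{\mathrm{all}}$ be the space whose states are the subsets of $\Omega$, each being its own set of models. *Full meet revision* sends $(M,\alpha)$ to $M\cap[\![\alpha]\!]$ if this set is non-empty, and to $[\![\alpha]\!]$ otherwise. It is an ECL operator for $\mathbb E_{\mathrm{all}}$.

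## 4 Observations on Preorders and Trichotomy

We first fix what counts as a representation by several preorders.

**Definition 4 (Width).** A *labelled preorder* $p=(\preceq,\ell)$ consists of a total preorder on $\Omega$ and a function $\ell:\Omega\to2^\Omega$. Its value on a non-empty set $A\subseteq\Omega$ is

$$p(A)=\bigcup_{x\in\min(A,\preceq)}\ell(x).$$

A *term* $T$ is a finite expression built from labelled preorders with $\cup$ and $\cap$, evaluated pointwise. It *represents* $\circ$ at $\Psi$ if $[\![\Psi\circ\alpha]\!]=T([\![\alpha]\!])$ for all consistent $\alpha$.

The *width* $\mathrm w(\circ,\Psi)$ is the least $d\ge1$ such that a union of $d$ labelled preorders represents $\circ$ at $\Psi$. The *mixed width* $\mathrm{mw}(\circ,\Psi)$ is the least number of distinct preorders in a representing term, where each preorder may occur with any number of labellings. Either number is $\infty$ if no such representation exists.

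Clearly $\mathrm{mw}\le\mathrm w$. An operator has width at most $d$ if it does so at every state. ECL operators have width one. Indeed, in Theorem 3, append $\Omega\setminus C$ to the preorder as a last layer, and put $\ell(x)=\{x\}$ for $x\in C$ and $\ell(x)=K$ otherwise.

Call a map *trichotomous* if it satisfies the condition for (ECL7) on non-empty sets. When $A$ or $B$ is empty, that condition holds automatically. Every labelled preorder is trichotomous, because $\min(A\cup B,\preceq)$ is $\min(A,\preceq)$, $\min(B,\preceq)$ or their union.

**Lemma 5.** *Let $f$ be trichotomous, let $A,B$ be non-empty, and let $v\in\Omega$.*

*(a) $f(A)\cap f(B)\subseteq f(A\cup B)\subseteq f(A)\cup f(B)$.*

*(b) If $v\in f(A)$ and $v\notin f(A\cup B)$, then $f(A\cup B)=f(B)$.*

*(c) $v\notin f(A)$ if and only if some $y\in A$ satisfies $v\notin f(xy)$ for all $x\in A$.*

*Proof.* Parts (a) and (b) are immediate, and (a) extends to finite unions. If $y$ is as in (c), then $A=\bigcup_{x\in A}\{x,y\}$, so $v\notin f(A)$ by (a). Otherwise every $y\in A$ has some $x_y\in A$ with $v\in f(x_yy)$. Then $A=\bigcup_{y\in A}\{x_y,y\}$, so $v\in f(A)$ by (a). ∎

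As in [13], we read an order off the inputs with two models. Write

$$x\to y\ \text{ if }f(xy)\ne f(y),\qquad\qquad x\twoheadrightarrow y\ \text{ if }f(y)\not\subseteq f(xy).$$

A *bad cycle* of length $r$ is a sequence $x_1\to\dots\to x_r\twoheadrightarrow x_1$.

**Lemma 6.** *Let $f$ be trichotomous, and suppose that no labelled preorder agrees with $f$ on all non-empty sets. Then there is a bad cycle, and every shortest one has one of two forms.*

- *(P) It consists of three distinct worlds $x,y,z$, in some order, with $f(x)\subseteq f(y)\cup f(z)$, $f(x)\not\subseteq f(y)$ and $f(x)\not\subseteq f(z)$.*
- *(Q) It consists of four distinct worlds $x_1,\dots,x_4$ with $f(x_1)\subseteq f(x_3)$, $f(x_2)\subseteq f(x_4)$, $f(x_1)\not\subseteq f(x_4)$ and $f(x_2)\not\subseteq f(x_3)$.*

The proof is given in Appendix A. The lemma yields our first upper bounds.

**Proposition 7.** *If $\circ$ satisfies (ECL5) and (ECL7), then $\mathrm w(\circ,\Psi)\le N$ for every $\Psi$. If $\circ$ also satisfies (NR), then $\mathrm w(\circ,\Psi)\le\max\{1,|[\![\Psi]\!]|\}$.*

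*Proof.* Fix a world $\kappa$, and let $g$ be trichotomous with $g(x)\subseteq\{x,\kappa\}$ for all $x$. We claim that $g$ is given by one labelled preorder. In (P) we would have $g(x)\subseteq\{\kappa\}$, so $g(x)$ would be contained in $g(y)$ or in $g(z)$. In (Q), both $g(x_1)$ and $g(x_2)$ would be non-empty subsets of $\{\kappa\}$, so $g(x_1)=g(x_2)\subseteq g(x_4)$. Both are impossible, and Lemma 6 proves the claim.

Let $f$ be the response map at $\Psi$ and $K=[\![\Psi]\!]$. For each $U\subseteq\Omega$, the map $f_U(A)=f(A)\cap U$ is trichotomous. The claim applies to every $f_{\{v\}}$, and $f$ is the union of these $N$ maps.

Now assume (NR). If $K=\emptyset$, the claim applies to $f$ itself. Otherwise choose $\kappa\in K$ and put $U=(\Omega\setminus K)\cup\{\kappa\}$. The claim applies to $f_U$, and $f$ is the union of $f_U$ and the maps $f_{\{v\}}$ with $v\in K\setminus\{\kappa\}$. ∎

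## 5 Almost Credibility-Limited Revision

We now relax (ECL1) by a single world. The resulting class already attains the second bound of Proposition 7.

### 5.1 Defining the Operators

**Definition 8.** An *almost credibility-limited revision operator* (*ACL operator*) is an operator that satisfies (ECL2)–(ECL7) and

- (ARS) $\alpha\in\mathrm{Bel}(\Psi\circ\alpha)$, or $[\![\Psi\circ\alpha]\!]$ arises from $[\![\Psi]\!]$ by deleting at most one world.

Postulate (ECL1) implies (ARS), which implies (NR). Our examples describe an agent who refuses every report that contradicts its beliefs. If one scenario in the report stands out against all the others, the agent takes this as a clue and may rule out one possibility.

**Definition 9 (Winner Map).** Let $\emptyset\ne K\subseteq D\subseteq\Omega$ and $W=\Omega\setminus K$. Let $\rhd$ be an asymmetric relation on $W$, read "beats". For each $x\in W$, let $e(x)\subseteq D$ satisfy $|e(x)|\le1$ and $K\not\subseteq e(x)$. We require:

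- (Cov) If $x\ne y$ and $e(x)=e(y)\ne\emptyset$, then one of $x,y$ beats the other and beats everything that the other beats.

A world $x$ *wins* $A\subseteq W$ if $x\in A$ and $x$ beats all other elements of $A$. A set has at most one winner. The *winner map* of these data is

$$f(A)=\begin{cases}K&\text{if }A=\emptyset,\\ A\cap K&\text{if }A\cap K\ne\emptyset,\\ D\setminus e(x)&\text{if }A\subseteq W\text{ and }x\text{ wins }A,\\ D&\text{otherwise.}\end{cases}$$

**Lemma 10.** *A winner map satisfies the conditions for (ECL2)–(ECL7) at a state with models $K$. If $D=K$, it satisfies (ARS), and all its values are non-empty subsets of $K$. If every $e(x)$ is disjoint from $K$, it satisfies (WRS).*

*Proof.* Every value of $f$ meets $K$, which gives (ECL3) and (ECL4). It also shows that $f(A)\subseteq A$ holds exactly when $A$ meets $K$, which gives (ECL6). Postulate (ECL2) and the last two assertions follow from the definition.

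For (ECL7), let $A,B$ be non-empty. If both meet $K$, then $f(A\cup B)=f(A)\cup f(B)$. If exactly one meets $K$, then $f(A\cup B)$ is its value. So let $A,B\subseteq W$.

If $x$ wins $A\cup B$, then $x$ wins $A$ or $B$, and we are done. Otherwise $f(A\cup B)=D$. Suppose that $f(A)\cup f(B)\ne D$. Then $A$ and $B$ have winners $x$ and $y$ with $e(x)=e(y)\ne\emptyset$. If $x=y$, this world wins $A\cup B$. If $x\ne y$, one of them wins $A\cup B$ by (Cov). Both cases contradict the absence of a winner. ∎

A winner map $f$ with $D=K$ can be *planted* at any state $\Psi$ with models $K$, provided the space has an ECL operator $\circledast$. Put

$$\Psi\circ\alpha=\Psi\circledast\varphi_{f([\![\alpha]\!])},$$

and let $\circ$ agree with $\circledast$ at all other states. By (ECL2) for $\circledast$, the response map of $\circ$ at $\Psi$ is $f$. Hence $\circ$ is an ACL operator, and it has width one at all other states. No additional states are needed, and in particular no inconsistent ones.

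### 5.2 The Exact Width

**Lemma 11.** *Let $\emptyset\ne K\subseteq D\subseteq\Omega$ and $|\Omega\setminus K|\ge2k+1$. Let $v_1,\dots,v_k\in D$ be distinct, with $K\ne\{v_j\}$ for all $j$. Then there is a winner map, with all $e(x)\subseteq\{v_1,\dots,v_k\}$, that is not given by a union of fewer than $k$ labelled preorders.*

*Proof.* Choose distinct worlds $a_1,b_1,\dots,a_k,b_k,c$ in $W$. Each member of the list $a_1,b_1,\dots,a_k,b_k$ beats all later members, and each $a_j$ beats $c$. There are no other pairs in $\rhd$. Put $e(a_j)=e(b_j)=\{v_j\}$, and $e(x)=\emptyset$ for all other $x$. Then (Cov) holds.

Suppose that the winner map $f$ is the union of $(\preceq_1,\ell_1),\dots,(\preceq_d,\ell_d)$ on non-empty sets. Fix $j$ and consider

$$A_j=\{c,b_j\}\cup\{a_h\mid h>j\}.$$

This set has no winner: $c$ beats nothing, $b_j$ does not beat $c$, and no $a_h$ with $h>j$ beats $b_j$. Thus $v_j\in f(A_j)$. Choose an index $i=i(j)$ and a world $u\in\min(A_j,\preceq_i)$ with $v_j\in\ell_i(u)$.

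If $u\ne c$, then $u$ is also minimal in $A_j\setminus\{c\}$, and so $v_j\in f(A_j\setminus\{c\})$. This is false, because $b_j$ wins that set. Hence $u=c$, and

$$c\preceq_{i(j)}a_h\quad\text{for all }h>j.\tag{1}$$

Next, $a_j$ wins $\{a_j,c\}$, so $v_j\notin f(a_jc)$. Since $v_j\in\ell_i(c)$, the world $c$ is not $\preceq_i$-minimal in this pair. That is,

$$a_j\prec_{i(j)}c.\tag{2}$$

If $j<h$ and $i(j)=i(h)$, then (1) for $j$ contradicts (2) for $h$. So the indices $i(1),\dots,i(k)$ are distinct, and $d\ge k$. ∎

**Theorem 12.** *Let $\mathbb E$ be an epistemic space that has an ECL operator. Let $\Psi$ be a state with $k$ models, where $2\le k\le(N-1)/3$. Then the maximum of $\mathrm w(\circ,\Psi)$ over all ACL operators $\circ$ for $\mathbb E$ is exactly $k$.*

*Proof.* ACL operators satisfy (NR), so Proposition 7 gives the upper bound. For the lower bound, apply Lemma 11 with $D=K=[\![\Psi]\!]=\{v_1,\dots,v_k\}$, and plant the resulting map at $\Psi$. ∎

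### 5.3 Allowing Intersections

Lemma 11 relies on the outcomes being combined by union. To handle arbitrary terms, we use a second family of winner maps.

Let $n\ge2$, $|K|=N/2$ and $D=K$. Fix a bijection $x\mapsto x'$ from $W$ to $K$ and put $e(x)=\{x'\}$. Condition (Cov) is then vacuous, so every asymmetric relation $\rhd$ on $W$ gives a winner map $f_\rhd$.

**Lemma 13.**

*(a) If a term with $d$ distinct preorders agrees with $f_\rhd$ on non-empty sets, then $W$ is a union of $d$ acyclic sets.*

*(b) If $W$ is acyclic, then $f_\rhd$ is given by a union of two labelled preorders.*

*Proof.* Let $O_x=\{y\mid x\rhd y\}$.

(a) For each preorder $\preceq$ in the term, let $S_\preceq$ be the set of all $x\in W$ such that $x\prec y$ for every $y\in O_x$. These sets are acyclic, and we show that they cover $W$.

If $O_x=\emptyset$, then $x$ lies in all of them. Otherwise $x'\in f_\rhd(O_x)$ and $x'\notin f_\rhd(O_x\cup\{x\})$. Since $\cup$ and $\cap$ are monotone, some labelled preorder $p=(\preceq,\ell)$ in the term has $x'\in p(O_x)$ and $x'\notin p(O_x\cup\{x\})$. Hence $\min(O_x,\preceq)\not\subseteq\min(O_x\cup\{x\},\preceq)$, which means that $x\in S_\preceq$.

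(b) Both preorders have $K$ as their least layer and label each $v\in K$ by $\{v\}$. This gives the correct value on sets that meet $K$. In $\preceq_1$, the set $W$ is one further layer. In $\preceq_2$, it is ordered linearly so that $x\rhd y$ implies $x\prec_2y$. For $y\in W$ put

$$\ell_1(y)=\{x'\mid x\in W,\ y\notin O_x\cup\{x\}\},\qquad \ell_2(y)=\{x'\mid x\in W,\ x\prec_2y\}.$$

Let $\emptyset\ne A\subseteq W$. The first value omits $x'$ exactly when $A\subseteq O_x\cup\{x\}$. For such $A$, the second value omits $x'$ exactly when $x\in A$. So their union omits $x'$ exactly when $x$ wins $A$. ∎

**Theorem 14.** *Let $n\ge2$.*

*(a) If $\mathbb E$ has an ECL operator and $\Psi$ is a state with $N/2$ models, then some ACL operator $\circ$ for $\mathbb E$ has $\mathrm{mw}(\circ,\Psi)\ge N/(4n-2)$.*

*(b) If $\circ$ satisfies (ECL5) and (ECL7), then $\mathrm{mw}(\circ,\Psi)\le 2N/n+\sqrt N+1$ for every $\Psi$.*

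*In particular, the largest mixed width of an ACL operator over $n$ atoms is $\Theta(N/n)$.*

*Proof.* (a) By Lemma 1(b), choose $\rhd$ on $W$ so that every acyclic set has at most $2n-1$ elements. Plant $f_\rhd$ at $\Psi$ and apply Lemma 13(a). The hypothesis is met in $\mathbb E_{\mathrm{all}}$, for example.

(b) Let $f$ be the response map at $\Psi$, and put $R_v(y)=\{x\in\Omega\mid v\notin f(xy)\}$. For non-empty $A$, Lemma 5(c) says that

$$v\notin f(A)\iff A\subseteq R_v(y)\text{ for some }y\in A.\tag{3}$$

Write $y\gg x$ if some $v$ satisfies $v\notin f(xy)$ and $R_v(y)\not\subseteq R_v(x)$.

*The relation $\gg$ is asymmetric.* If $y\gg x$, there are $v$ and $s$ with $v\notin f(xy)$, $v\notin f(ys)$ and $v\in f(xs)$. Lemma 5(a) gives $v\notin f(xys)$. Lemma 5(b), applied to $\{x,s\}$ and $\{x,y\}$, then gives $f(xys)=f(xy)$.

If also $x\gg y$, we obtain in the same way $u$ and $t$ with $u\notin f(xy)$, $u\in f(yt)$ and $f(xyt)=f(xy)$. Trichotomy now gives $f(xyst)=f(xy)$, a set that contains neither $u$ nor $v$. But trichotomy also shows that $f(xyst)$ includes $f(xs)$ or $f(yt)$. This is a contradiction.

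*The preorders.* While at least $\sqrt N$ worlds remain, Lemma 1(a) lets us remove a $\gg$-acyclic set with more than $n/2$ elements. The remaining worlds form singleton blocks. This partitions $\Omega$ into at most $2N/n+\sqrt N$ acyclic blocks. For each block $S$, choose a linear order $\preceq_S$ of $\Omega$ that begins with $S$, and in which $y$ precedes $x$ whenever $x,y\in S$ and $y\gg x$. We also use the preorder $\preceq_0$ in which all worlds are tied.

*The term.* For a world $y$ in the block $S$, let $T_y=(\preceq_0,\ell^0_y)\cup(\preceq_S,\ell^1_y)$, where

$$\ell^0_y(x)=f(xy),\qquad \ell^1_y(x)=\{v\mid R_v(y)\not\subseteq R_v(x)\}.$$

If $x$ is the $\preceq_S$-least element of $A$, then

$$v\notin T_y(A)\iff A\subseteq R_v(y)\subseteq R_v(x).\tag{4}$$

We show that $f(A)=\bigcap_{y\in\Omega}T_y(A)$. If $v\notin T_y(A)$ for some $y$, then (4) gives $A\subseteq R_v(x)$ with $x\in A$, so $v\notin f(A)$ by (3).

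Conversely, let $v\notin f(A)$, and choose $y\in A$ with $A\subseteq R_v(y)$. Let $S$ be the block of $y$, and let $x$ be the $\preceq_S$-least element of $A$. Then $x\in S$, and $x$ equals or precedes $y$. So $y\gg x$ fails. As $x\in R_v(y)$, it follows that $R_v(y)\subseteq R_v(x)$. Hence $v\notin T_y(A)$ by (4). ∎

The lower bound is within a factor $O(n)$ of what is needed under syntax independence alone, because (ECL5) implies $\mathrm{mw}\le N$. To see this, take for each world $x$ a preorder whose only least element is $x$. With the labels $\Omega$ and $\emptyset$, it can test both $x\in A$ and $x\notin A$. Intersections of such tests recognize each input, and constant labellings supply the outcomes.

A similar bound applies to semantics that combine rankings in any other way. There are $3^{N(N-2)/8}$ relations $\rhd$. Their maps $f_\rhd$ agree on singletons, and any two differ on some pair. Suppose that a semantics determines the response map from $K$, the values on singletons, and $d$ functions $\Omega\to\{0,\dots,2N\}$. To cover all ACL operators it needs $(2N+1)^{Nd}\ge3^{N(N-2)/8}$, and hence $d=\Omega(N/n)$. An interval order or a biorder is given by two such functions [6], so no bounded number of these suffices either.

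## 6 Classification and Axiomatizability

We now consider arbitrary subsets of the postulates. In each example we specify an operator for $\mathbb E_{\mathrm{all}}$ at one state $K$ and use full meet revision at all other states.

**Example 15.** Let $n\ge2$ and $K=\{y,z\}$ with $y\neq z$. Define

$$f(A)=\begin{cases}\{y\}&\text{if }y\in A\subseteq K,\\ \{z\}&\text{if }z\in A\text{ and }y\notin A,\\ K&\text{otherwise.}\end{cases}$$

The conditions for (ECL1), (ECL3) and (ECL4) clearly hold. If $A\cup B$ falls under one of the first two cases, then $A$ or $B$ falls under the same case. Each of these two cases is closed under unions. So if $A\cup B$ falls under the third case, then $f(A)\cup f(B)=K$. This proves (ECL7).

A single labelled preorder for $f$ would have $\ell(\omega)=f(\omega)$ for all $\omega$. Take $x\notin K$. The values $f(xy)=K$, $f(yz)=\{y\}$ and $f(zx)=\{z\}$ would force $x\preceq y\prec z\prec x$. So the width is at least two.

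Let $\mathcal S$ be a set of postulates from (ECL1)–(ECL7), (WRS) and (NR). Call $\mathcal S$ *anchored* if it contains (ECL1), or contains both (WRS) and (NR). Let $\mathrm w_n(\mathcal S)$ be the supremum of $\mathrm w(\circ,\Psi)$ over all epistemic spaces over $n$ atoms, all operators satisfying $\mathcal S$, and all states.

**Theorem 16.** *Let $n\ge3$. If $\mathcal S$ lacks (ECL5) or (ECL7), then $\mathrm w_n(\mathcal S)=\infty$. If $\mathcal S$ contains both, the following hold.*

*(a) If $\mathcal S$ is not anchored, then $\lfloor(N-1)/3\rfloor\le\mathrm w_n(\mathcal S)\le N$.*

*(b) If $\mathcal S$ is anchored and contains neither (ECL2) nor (ECL6), then $\mathrm w_n(\mathcal S)=2$.*

*(c) If $\mathcal S$ is anchored and contains (ECL2) or (ECL6), then $\mathrm w_n(\mathcal S)=1$.*

*Proof.* For the first assertion, let $\kappa,x,y,z$ be distinct worlds and $K=\{\kappa\}$.

*Without (ECL7).* Change full meet revision at $K$ by setting $f(xy)=\{x\}$. All the other postulates still hold, but $f(xyz)\not\subseteq f(xy)\cup f(z)$. By Lemma 5(a), no union of labelled preorders behaves like this.

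*Without (ECL5).* Put $K\circ\alpha=K$ if $\kappa\models\alpha$, and $K\circ\alpha=\emptyset$ if $\alpha$ is inconsistent. Define the remaining values by recursion on formulas. If $\alpha$ has the form $\beta\lor\gamma$, put $K\circ\alpha=(K\circ\beta)\cup(K\circ\gamma)$. Otherwise choose any non-empty subset of $[\![\alpha]\!]$. By induction, $K\circ\alpha$ is a subset of $[\![\alpha]\!]$, and it is non-empty when $\alpha$ is consistent. Postulates (ECL2) and (ECL7) hold by construction, so all postulates other than (ECL5) hold. Now give two equivalent conjunctions with models $\{x,y\}$ the values $\{x\}$ and $\{y\}$. No term represents the result.

*Part (a).* The upper bound is Proposition 7. If $\mathcal S$ lacks (WRS), then all ACL operators satisfy $\mathcal S$, and Theorem 12 gives the lower bound. Otherwise $\mathcal S$ lacks (NR). Apply Lemma 11 with $|K|=1$, $D=\Omega$, $k=N/2-1$ and $v_1,\dots,v_k\notin K$. By Lemma 10, the resulting operator satisfies $\mathcal S$. Its width at $K$ is at least $N/2-1\ge\lfloor(N-1)/3\rfloor$.

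*Parts (b) and (c).* Let $\circ$ satisfy $\mathcal S$. Let $f$ be its response map at a state with models $K$ and width greater than one. By (WRS) and (NR), every world $\omega$ satisfies

$$f(\omega)\subseteq\{\omega\}\quad\text{or}\quad K\subseteq f(\omega)\subseteq K\cup\{\omega\}.\tag{5}$$

Take a shortest bad cycle from Lemma 6, and suppose that it has form (Q). Since its worlds are distinct, (5) shows that $f(x_1)$ and $f(x_2)$ are subsets of $K$. From $f(x_2)\not\subseteq f(x_3)$ we get $K\not\subseteq f(x_3)$, and hence $K\not\subseteq f(x_1)$. Then (5) gives $f(x_1)\subseteq\{x_1\}\cap\{x_3\}=\emptyset$. This contradicts $f(x_1)\not\subseteq f(x_4)$.

So the cycle has form (P). As before $f(x)\subseteq K$, and therefore neither $f(y)$ nor $f(z)$ includes $K$. By (5) and (P), we get $f(y)=\{y\}$, $f(z)=\{z\}$ and $f(x)=\{y,z\}$. Applying (5) to $x$ gives $K=\{y,z\}$. Thus the width is at most two by Proposition 7. Together with Example 15, this proves (b).

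If (ECL2) holds, then $f(xy)=\{y\}$. If (ECL6) holds, then $f(xy)\subseteq\{x,y\}$, while trichotomy allows only $\{y\}$ and $K$. So again $f(xy)=\{y\}$. By symmetry, $f(xz)=\{z\}$ in both cases. Thus neither $x\to y$ nor $x\to z$ holds. As $\twoheadrightarrow$ is contained in $\to$, the world $x$ cannot lie on the cycle. This contradiction proves (c). ∎

In particular, exactly two subsets of (ECL1)–(ECL7) are minimal among those that guarantee one labelled preorder. Both consist of (ECL1), (ECL5) and (ECL7), together with one of (ECL2) and (ECL6).

One might try to fill the gap between two and $\Theta(N)$ preorders with new postulates. For width one, a finite characterization exists.

**Proposition 17.** *Let $\circ$ satisfy (ECL5) and (ECL7). Then $\circ$ has width one if and only if the following holds for $r\in\{3,4\}$, all $\Psi$ and all consistent $\alpha_1,\dots,\alpha_r$:*

- *(Cyc) If $\mathrm{Bel}(\Psi\circ(\alpha_i\lor\alpha_{i+1}))\ne\mathrm{Bel}(\Psi\circ\alpha_{i+1})$ for all $i<r$, then $\mathrm{Bel}(\Psi\circ(\alpha_r\lor\alpha_1))\subseteq\mathrm{Bel}(\Psi\circ\alpha_1)$.*

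*Proof.* Let one labelled preorder represent $\circ$ at $\Psi$. The $i$-th premise implies that the least models of $\alpha_i$ come no later than those of $\alpha_{i+1}$. By transitivity, the least models of $\alpha_1$ are least among the models of $\alpha_r\lor\alpha_1$. This gives the conclusion. Conversely, if the width exceeds one, Lemma 6 gives a bad cycle of length three or four. The formulas $\alpha_i=\varphi_{\{x_i\}}$ then violate (Cyc). ∎

To show that this stops at width one, we need a notion of postulate. Call a postulate *$q$-local* if every violation is witnessed by at most $q$ pairs $(\Psi,\alpha)$. This means that every operator for the same space with the same values on these pairs also violates the postulate. It is *local* if it is $q$-local for some $q$ independent of the signature and the space.

A postulate that is universally quantified over states and formulas, and has $q$ occurrences of $\circ$, is $q$-local. This covers all postulates above, the iteration postulates of [7], and postulates in the sense of Turán and Yaggie [19].

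**Theorem 18.** *Let $n,q\ge2$ and $t=\lfloor(n-1)/\log_2(q+1)\rfloor$. Let $\mathbb E$ have an ECL operator and a state $\Psi$ with $N/2$ models. Then there is an ACL operator $\circ$ for $\mathbb E$ with*

$$\mathrm{mw}(\circ,\Psi)\ge(1+1/q)^t$$

*that satisfies every $q$-local postulate satisfied by all ACL operators for $\mathbb E$ of width at most two.*

*Proof.* Let $K=[\![\Psi]\!]$ and $W=\Omega\setminus K$. Since $(q+1)^t\le N/2$, we can identify $V=(\mathbb Z_{q+1})^t$ with a subset of $W$. For distinct $x,y\in V$, put $x\rhd y$ if $y_i=x_i+1$ at the first position $i$ where they differ. There are no other pairs. As $q+1\ge3$, this relation is asymmetric. It has two further properties.

- *Every directed cycle has more than $q$ vertices.* Consider the first position at which the vertices of the cycle do not all agree. Each step changes this entry by $0$ or $+1$, and some step changes it. So at least $q+1$ steps are needed to return.
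- *Every acyclic subset of $V$ has at most $q^t$ elements.* Such a set omits some first entry, since one element for each first entry would form a cycle. Its elements with a fixed first entry form an acyclic set in a copy of $(\mathbb Z_{q+1})^{t-1}$. The bound follows by induction on $t$.

Obtain $\circ$ by planting $f_\rhd$ at $\Psi$ in a fixed ECL operator. By Lemma 13(a) and the second property, $\mathrm{mw}(\circ,\Psi)\ge(q+1)^t/q^t$.

Suppose that $\circ$ violates a $q$-local postulate, and take at most $q$ witnessing pairs. Let $Z$ be the set of worlds that win $[\![\alpha]\!]$ for some witnessing pair $(\Psi,\alpha)$ with $[\![\alpha]\!]\subseteq W$. Then $|Z|\le q$. Put $x\rhd'y$ if $x\rhd y$ and $x\in Z$. A $\rhd'$-cycle would lie inside $Z$, so by the first property there is none.

Obtain $\circ'$ by planting $f_{\rhd'}$ at $\Psi$ in the same ECL operator. By Lemma 13(b), this is an ACL operator of width at most two. Passing from $\rhd$ to $\rhd'$ creates no new winner and preserves the winners of the witnessing inputs. So $\circ'$ agrees with $\circ$ on all witnessing pairs, and it violates the postulate too. ∎

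**Corollary 19.** *Let a class of operators be defined, over all finite signatures, by finitely many local postulates. If it contains all ACL operators of width at most two, then it contains ACL operators of mixed width $2^{\Omega(n)}$. In particular, for $d\ge2$, neither the ACL operators of width at most $d$ nor those of mixed width at most $d$ can be defined in this way.*

*Proof.* Choose $q\ge2$ such that all the postulates are $q$-local, and apply Theorem 18 to $\mathbb E_{\mathrm{all}}$. ∎

## 7 Conclusion

We have determined which postulates of extended credibility-limited revision are responsible for its one-preorder semantics. Four of the seven suffice for a labelled preorder, and the two consistency postulates are not among them. In particular, omitting (ECL4) costs no further preorder. This is the postulate in which Sauerwald [16] reports that the approach of Grimaldi et al. [11] differs from his own.

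Relative success, in contrast, cannot be relaxed even by one world. The worst-case width then rises from $1$ to $\Theta(N)$, and the worst-case mixed width to $\Theta(N/n)$. We have not determined the optimal constants in Theorems 14 and 16(a), nor the exact width of ACL operators at states with more than $(N-1)/3$ models.

Several ingredients have earlier sources. Unions of the choices made by several orders go back to Aizerman and Malishevski [1]. They also underlie belief update [14] and its credibility-limited variants (see [3]), which use one order per prior model. Theorem 12 shows that the same number can be necessary for revision that obeys trichotomy. The order of growth in Theorem 14 parallels the number of voters needed to realize a majority relation [8,18]. The covering number in Lemma 13(a) is the dichromatic number of Neumann-Lara [15]. Digraphs for which it is large although short cycles are absent are known from Bokal et al. [4]; the proof of Theorem 18 uses a standard lexicographic power to get an explicit bound. Non-characterizability results in belief revision were initiated by Turán and Yaggie [19], for operators that minimize over a partial order.

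## Appendix A. Full Proof of Lemma 6

Trichotomy and the definitions of the two arrows give three facts.

- (F1) If $x\to y$, then $f(x)\subseteq f(xy)$.
- (F2) If $x\twoheadrightarrow y$, then $f(xy)=f(x)$. Moreover, $x\to y$ holds, $y\to x$ fails, and $f(y)\not\subseteq f(x)$.
- (F3) If neither $x\to y$ nor $y\twoheadrightarrow x$ holds, then $f(x)\subseteq f(xy)=f(y)$.

*A bad cycle exists.* Suppose that there is none. Take the reflexive and transitive closure of $\to$, and extend the partial order on its equivalence classes to a linear order. This gives a total preorder $\preceq$ on $\Omega$ in which $x\to y$ implies $x\preceq y$. Since there is no bad cycle, $x\twoheadrightarrow y$ implies $x\prec y$. Let $p=(\preceq,\ell)$ with $\ell(x)=f(x)$.

If $x\prec y$, then $y\to x$ fails, so $f(xy)=f(x)=p(xy)$. If $x$ and $y$ are tied, then neither $x\twoheadrightarrow y$ nor $y\twoheadrightarrow x$ holds, so $f(xy)=f(x)\cup f(y)=p(xy)$. Thus the trichotomous maps $f$ and $p$ agree on all sets with one or two elements. By Lemma 5(c), they agree on all non-empty sets, contrary to the assumption.

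*A shortest bad cycle has length three or four.* Let $x_1\to\dots\to x_r\twoheadrightarrow x_1$ be a shortest one. By (F2), $r\ge3$. Its worlds are distinct, because a repetition could be cut out. Let $i+2\le j$ and $(i,j)\ne(1,r)$. Either of $x_i\to x_j$ and $x_j\twoheadrightarrow x_i$ would give a shorter bad cycle. So (F3) yields

$$f(x_i)\subseteq f(x_j).\tag{6}$$

If $r\ge5$, then $f(x_1)\subseteq f(x_3)\subseteq f(x_r)$, which contradicts (F2). Hence $r\in\{3,4\}$.

*The case $r=4$.* By (6), $f(x_1)\subseteq f(x_3)$ and $f(x_2)\subseteq f(x_4)$. By (F2), there is some $v\in f(x_1)\setminus f(x_4)$. Then $v\in f(x_3)$ and $v\notin f(x_2)$. By (F1) and Lemma 5(a),

$$v\in f(x_1x_2)\cap f(x_3x_4)\subseteq f(x_1x_2x_3x_4)\subseteq f(x_2x_3)\cup f(x_4x_1).$$

Since $f(x_4x_1)=f(x_4)$, we obtain $v\in f(x_2x_3)$. So $f(x_2x_3)\ne f(x_2)$. Also $f(x_2x_3)\ne f(x_3)$, because $x_2\to x_3$. Trichotomy gives $f(x_2)\cup f(x_3)=f(x_2x_3)\ne f(x_3)$, and therefore $f(x_2)\not\subseteq f(x_3)$. This is form (Q).

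*The case $r=3$.* We first show that every cycle $x\to y\to z\twoheadrightarrow x$ satisfies

$$f(x)\subseteq f(y)\cup f(z).\tag{7}$$

Suppose that $v\in f(x)$ lies in neither $f(y)$ nor $f(z)$. Then $v\notin f(yz)$ and $v\notin f(zx)=f(z)$, so $v\notin f(xyz)$ by Lemma 5(a). Since $v\in f(x)$, Lemma 5(b) gives $f(xyz)=f(yz)$. Since $v\in f(xy)$ by (F1), it also gives $f(xyz)=f(z)$. Hence $f(yz)=f(z)$, which contradicts $y\to z$. This proves (7).

By (F2), $f(x)\not\subseteq f(z)$. If also $f(x)\not\subseteq f(y)$, the cycle has form (P). Otherwise $f(xy)\subseteq f(y)$, and $x\to y$ makes this inclusion proper. So $x\twoheadrightarrow y$. Applying (7) to the cycle $y\to z\to x\twoheadrightarrow y$ gives $f(y)\subseteq f(z)\cup f(x)$. Here $f(y)\not\subseteq f(x)$ by (F2). Also $f(y)\not\subseteq f(z)$, because $f(x)\subseteq f(y)$ and $f(x)\not\subseteq f(z)$. This is form (P) with the roles of $x$ and $y$ exchanged. ∎
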